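\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{{\mbox{\,$\blacksquare$}\par}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\allowdisplaybreaks

\begin{document}

\title{Subscription Equilibria in Timely Gossip Networks\\ with Arbitrary Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a server that sells updates about an event to users who also gossip among themselves. A user subscribes only when gossip leaves its expected version age too far above that of a subscriber. Earlier work found the equilibria of this game in a few symmetric topologies. We show that every finite network, at every positive sampling rate, has a pure approximate equilibrium: no subscriber wishes to leave, and the excess age of every non-subscriber is less than four times the excess it tolerates. Some relaxation is necessary. For every gossip probability in $(0,1)$ and suitable tolerances, there are undirected trees with no exact pure equilibrium, and deciding existence is NP-hard in planar networks of bounded degree. We also bound the server's revenue in all connected undirected networks, and the bound is asymptotically tight for large tolerances. Finally, we determine all equilibrium subscription fractions of the bidirectional line, where unequal spacing can beat the best equal spacing.
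\end{abstract}

\section{Introduction}
We consider an event that acquires a new version with probability $p_e>0$ in each timeslot, and a server that samples it with probability $\beta\in(0,1]$. A set $\mathcal N$ of $n$ users forms a gossip network $G$, in which each link carries its sender's current version with probability $p$ per timeslot. The version age of a user is the number of versions by which it trails the event \cite{yates}. A user subscribes to the server exactly when gossip alone would not keep its expected age below $L$ times that of a subscriber. The server moves first and chooses $\beta$, trading the fraction of subscribers against the cost of sampling.

This Stackelberg game is due to Kaswan, Bastopcu, Ulukus, Etesami and Ba\c{s}ar, who solved it for directed lines, directed regular trees and stars in \cite{directed}. In \cite{source}, the work closest to ours, they found the equally spaced equilibria of the bidirectional line and the equilibrium number of subscribers in a fully-connected network. These analyses use symmetry. They leave open whether the users of a general network have any stable response to the server.

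For $p=1$, the users play a best-shot public goods game. Its pure equilibria are maximal independent sets in undirected graphs \cite{bk}, while their existence is NP-complete to decide in directed graphs \cite{pp}. Undirected games in which players contribute until enough of their neighbors do also always have pure equilibria \cite{ks}. These results do not cover $p<1$, where many distant subscribers may jointly serve a user whom none of them could serve alone.

In this work, we study the game without symmetry. All strategies are pure, and the results are as follows.
\begin{itemize}
\item Every finite network has a profile in which all subscribers are exactly stable and all non-subscribers have less than $4$ times their tolerated excess age (Theorem~\ref{thm:four}). Links may be directed, and both the link probabilities and the tolerances may vary.
\item The factor cannot be reduced to $1$, even in the undirected model of \cite{source}. For every $p\in(0,1)$ and suitable tolerances, some tree has no equilibrium (Theorem~\ref{thm:tree}), and existence is NP-hard to decide even with a small constant slack (Theorem~\ref{thm:hard}).
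\item In connected undirected networks, we find the largest possible subscription fraction asymptotically as the tolerance grows. We also show how faster sampling protects the server against an unfavorable equilibrium (Theorem~\ref{thm:profit}).
\item On the line, we remove the equal spacing assumption of \cite{source} and obtain the exact range of subscription fractions (Theorem~\ref{thm:line}).
\end{itemize}
We do not claim that the constant $4$ is optimal.

The existence proof builds on three known ideas. These are the representation of gossip age by first passage percolation, due to Maranzatto and Michelen \cite{mm}, the Marshall--Proschan bound on the mean life of a series system \cite{mp}, and the well-known two-pass proof of the Chv\'atal--Lov\'asz theorem \cite{cl} that every digraph has an independent set reaching all vertices within two steps.

\section{Age Analysis and Subscription Game}
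We use the timing of \cite{source}. Event updates, samples and gossip transmissions are independent across links and timeslots, and each takes one timeslot. A user keeps the newest version it has received, and all versions start at $0$. Let $V_E(t)$ and $V_i(t)$ be the versions at the event and at user $i$, and let $x_i=\lim_{t\to\infty}\E[V_E(t)-V_i(t)]$. All subscribers hold the same version $V_S(t)$, which no user exceeds. Their expected age converges to $x_S=p_e(1+\beta^{-1})$ \cite[(3)]{source}.

In this section and the next, $G$ is any finite directed network whose links have arbitrary probabilities in $(0,1]$.

\subsection{Average Age at the Users}
Fix a user $i$ and define a Markov chain of growing sets, starting from $C_0=\{i\}$. At step $k$, each link from a user outside $C_k$ into $C_k$ fires independently with its gossip probability. The senders on these links are added to form $C_{k+1}$. For $A\subseteq\mathcal N$, let
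\begin{align*}
T(i,A)&=\min\{k:C_k\cap A\ne\emptyset\},\\
D(i,A)&=\E[T(i,A)].
\end{align*}
Both are infinite if no member of $A$ has a path to $i$. Otherwise $D(i,A)$ is finite. Note that $D(i,A)$ is nonincreasing in $A$, equals $0$ for $i\in A$, and is at least $1$ for $i\notin A$.

Equivalently, give each link an independent geometric weight on $\{1,2,\ldots\}$ whose parameter is its gossip probability. By memorylessness, the sets of users having a path to $i$ of weight at most $k$ form the same chain. Thus $T(i,A)$ is the least weight of a path from $A$ to $i$. In an undirected network with a common $p$, one weight per edge suffices, since the chain only uses an edge in one direction.

The following is a discrete-time form of \cite[Thm.~2]{mm}.

\begin{lemma}\label{lem:age}
If $\cS$ is the set of subscribers, then $x_i=x_S+p_eD(i,\cS)$.
\end{lemma}
\begin{Proof}
Drive step $k$ of the chain by the transmissions of timeslot $t-k-1$, using independent dummy transmissions before time $0$. Put $T=T(i,\cS)$. By induction, $V_i(t)=\max_{u\in C_k}V_u(t-k)$ for $k\le\min\{T,t\}$. Hence $V_i(t)=V_S(t')$, where $t'=(t-T)^+$. Since $T$ is independent of the event and the sampling, the expected age of $i$ at time $t$ is
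\[
p_e\E[\min\{T,t\}]+\E[V_E(t')-V_S(t')].
\]
The first term tends to $p_eD(i,\cS)$. When this is finite, the second tends to $x_S$, by conditioning on $T$ and bounded convergence.
\end{Proof}

\begin{lemma}\label{lem:tools}
Let $A,B\subseteq\mathcal N$ and $T=T(i,B)$.

(a) If $A\neq\emptyset$, then $D(i,B)\le D(i,A)+\max_{j\in A}D(j,B)$.

(b) If $D(i,B)<\infty$ and $\sigma$ is an almost surely finite stopping time of the chain, then
\[
\E[(T-\sigma)^+]\le D(i,B)\,\PP(T>\sigma).
\]

(c) If $D(i,A)\ge\rho$ and $D(i,B)\ge\rho$, where $\rho\ge1$, then $D(i,A\cup B)\ge\rho^2/(2\rho-1)$.
\end{lemma}
\begin{Proof}
Under the same firings, a chain started from a larger set stays larger. By the strong Markov property, the conditional mean of $(T-\sigma)^+$ given the history up to $\sigma$ is therefore at most $\min_{j\in C_\sigma}D(j,B)$. Part (a) is trivial if $D(i,A)=\infty$, and otherwise follows with $\sigma=T(i,A)$. Part (b) follows because $i\in C_\sigma$ and the event $\{T>\sigma\}$ is determined at time $\sigma$.

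For (c), we adapt the argument for series systems \cite{mp}. If one of the sets has no path to $i$, it can be dropped, and $\rho\ge\rho^2/(2\rho-1)$ gives the claim. Otherwise, define
\begin{align*}
f_t&=\PP(T(i,A)>t), & a&=1-1/D(i,A),\\
g_t&=\PP(T(i,B)>t), & b&=1-1/D(i,B),
\end{align*}
and $F_k=\sum_{t\ge k}f_t$. Part (b), applied to $A$ with $\sigma=k$, gives $F_k\le f_k/(1-a)$. Hence $F_{k+1}=F_k-f_k\le aF_k$. Since $F_0=1/(1-a)$, we get $\sum_{t<k}f_t\ge\sum_{t<k}a^t$ for all $k$. Likewise, $\sum_{t<k}g_t\ge\sum_{t<k}b^t$. The sequences $g_t$ and $b^t$ are nonincreasing with limit $0$, so two summations by parts give
\[
\sum_{t\ge0}f_tg_t\ge\sum_{t\ge0}a^tg_t\ge\sum_{t\ge0}a^tb^t=\frac1{1-ab}.
\]
The events $\{T(i,A)>t\}$ and $\{T(i,B)>t\}$ are increasing in the link weights. Increasing events of independent variables are nonnegatively correlated \cite{epw}, so $\PP(T(i,A\cup B)>t)\ge f_tg_t$. Summing over $t$ and using $a,b\ge1-1/\rho$ proves (c).
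\end{Proof}

\subsection{Exact and Approximate Stability}
The age compatibility (AC) constraint of user $i$ is $x_i<L_ix_S$, with $L_i>1$. By Lemma~\ref{lem:age}, it is equivalent to $D(i,\cS)<\theta_i$, where the \emph{tolerance} is
\[
\theta_i=(L_i-1)(1+\beta^{-1}).
\]
For $\alpha\ge1$, we call $\cS$ \emph{$\alpha$-stable} if
\begin{align}
D(i,\cS\setminus\{i\})&\ge\theta_i &&\text{for all } i\in\cS,\label{eq:sub}\\
D(i,\cS)&<\alpha\theta_i &&\text{for all } i\notin\cS.\label{eq:non}
\end{align}
The case $\alpha=1$ is the AC-stability of \cite{directed,source}, and we then call $\cS$ \emph{stable}. Only \eqref{eq:non} is relaxed when $\alpha>1$, so every subscriber still needs its subscription. The server's utility is $F_S-c(\beta)$, where $F_S=|\cS|/n$ and $c$ is increasing.

\section{Arbitrary Networks}
Admitting dissatisfied users one at a time does not give stability, since later subscribers may jointly make an earlier subscription unnecessary. We therefore control the earlier and the later subscribers in separate passes.

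\begin{theorem}\label{thm:four}
Every finite network, with any link probabilities, any $L_i>1$ and any $\beta\in(0,1]$, has a $4$-stable set $\cS$. More precisely, $\cS$ satisfies \eqref{eq:sub}, and each $i\notin\cS$ has $\theta_i>1$ and
\begin{align}\label{eq:four}
D(i,\cS)<2\left(1+\sqrt{1-1/\theta_i}\right)\theta_i .
\end{align}
\end{theorem}
\begin{Proof}
Number the users so that $\theta_1\le\cdots\le\theta_n$. Put $\rho_i=1$ if $\theta_i\le1$, and $\rho_i=\theta_i+\sqrt{\theta_i^2-\theta_i}$ otherwise. Then $1\le\rho_1\le\cdots\le\rho_n$ and $\rho_i^2/(2\rho_i-1)\ge\theta_i$. For a set $A$, write $A_{<i}$ and $A_{>i}$ for its members below and above $i$. Starting from empty sets, construct $\cS\subseteq A$ as follows.
\begin{enumerate}
\item For $i=1,\ldots,n$, put $i$ in $A$ if $D(i,A_{<i})\ge\rho_i$.
\item For $i\in A$ in decreasing order, put $i$ in $\cS$ if $D(i,\cS_{>i})\ge\rho_i$.
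\end{enumerate}
A user with $\theta_i\le1$ passes both tests.

If $i\in\cS$, then $\cS\setminus\{i\}\subseteq A_{<i}\cup\cS_{>i}$, and Lemma~\ref{lem:tools}(c) gives
\[
D(i,\cS\setminus\{i\})\ge\frac{\rho_i^2}{2\rho_i-1}\ge\theta_i.
\]
Every $j\in A$ has $D(j,\cS)<\rho_j$, since it either belongs to $\cS$ or failed the second test. Finally, if $i\notin A$, then $D(i,A_{<i})<\rho_i$. In particular $A_{<i}\ne\emptyset$, and Lemma~\ref{lem:tools}(a) gives
\[
D(i,\cS)<\rho_i+\max_{j\in A_{<i}}\rho_j\le2\rho_i.
\]
Thus \eqref{eq:four} holds for all non-subscribers.
\end{Proof}

For directed networks, the factor in \eqref{eq:four} is asymptotically optimal as the tolerances decrease to $1$. Indeed, a directed triangle with $p=1$ and common tolerance $\theta>1$ admits at most one subscriber under \eqref{eq:sub}. Some user then has $D\ge2$, which forces $\alpha>2/\theta$.

The construction needs at most $2n$ values of $D$, and estimates suffice. Infinite values are detected by reachability. For finite values, summing Lemma~\ref{lem:tools}(b) over $\sigma=0,1,\ldots$ gives $\E[T(T+1)/2]\le(\E T)^2$, so $\mathrm{Var}(T)\le(\E T)^2$. A median of means of $O(\epsilon^{-2}\log(2n/\eta))$ sampled shortest path weights thus estimates $D$ within a factor $1\pm\epsilon$, except with probability $\eta/(2n)$. Accept users with $\theta_i\le1$ outright, and test the other estimates against $(1+\epsilon)\rho_i$. A passed test then implies $D\ge\rho_i$, and a failed test implies $D<\frac{1+\epsilon}{1-\epsilon}\rho_i$. The same proof gives a $4\frac{1+\epsilon}{1-\epsilon}$-stable set with probability at least $1-\eta$.

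Next, we return to the server. Suppose it chooses $\beta\in[\beta_0,1]$, with $\beta_0>0$, and the users respond with a largest $4$-stable set, following the server-preferred rule of \cite{source}. By Theorem~\ref{thm:four}, this response is defined at every rate. By \eqref{eq:sub} and \eqref{eq:non}, the rates at which a fixed $\cS$ is $4$-stable form an interval which, if nonempty, contains its left endpoint $\beta^*(\cS)$. Maximizing $|\cS|/n-c(\beta^*(\cS))$ over these finitely many sets gives a Stackelberg solution of the relaxed game in every finite network.

\section{Tree and Planar Networks}
From now on, we work in the model of \cite{source}: $G$ is undirected, all links have probability $p$, and all users have tolerance $\theta=(L-1)(1+\beta^{-1})$. We write $q=1-p$.

Stable sets exist in every finite network in two cases. If $\theta\le1$, everyone subscribes. If $p=1$, any maximal set with pairwise hop distances at least $\theta$ is stable. We show that no other value of $\theta$, and no other value of $p$, guarantees existence by itself.

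Our constructions have three kinds of users: \emph{leaves}, which have degree one; \emph{relays}, each adjacent to at least $K$ leaves; and \emph{principals}. Suppose that
\begin{align}\label{eq:force}
\frac1{1-q^K}<\theta\le\alpha\theta\le\frac1p.
\end{align}
A leaf that does not subscribe has $D\ge1/p$, so every $\alpha$-stable set contains the set $\Lambda$ of all leaves. Each relay $v$ has $D(v,\Lambda)\le1/(1-q^K)$, so no relay subscribes. These actions are exactly stable whatever the principals do. The next lemma shows that relays can make the influence between two principals nearly one-way.

\begin{lemma}\label{lem:influence}
Let $p\in(0,1)$, let $\gamma=(v_0,\ldots,v_m)$ be a path in a tree, and let $A$ be disjoint from $\gamma$. Suppose each $v_a$, $0<a<m$, is adjacent to $k_a$ leaves in $A$, and that $r$ further edges leave $\gamma$ from $v_0,\ldots,v_{m-1}$. Put $k=\sum_ak_a$ and $e=\sum_ak_a(m-a)$, and assume $k\ge1$. If $W$ is the weight of $\gamma$ and $\tau=T(v_0,A)$, then
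\begin{align}
\E[(\tau-W)^+]&\ge p^mq^{e+rm},\label{eq:low}\\
\E[(\tau-W-b)^+]&\le q^{e+bk}/p,\qquad b\in\{0,1\}.\label{eq:up}
\end{align}
\end{lemma}
\begin{Proof}
With probability $p^mq^{e+rm}$, every edge of $\gamma$ has weight $1$, the $k_a$ leaf edges at each $v_a$ have weights above $m-a$, and the $r$ further edges have weights above $m$. In that case $W=m$ and $\tau\ge m+1$, which proves \eqref{eq:low}.

If $\tau>W+b+t$, each of the $k_a$ leaf edges at $v_a$ has weight above $m-a+b+t$, because the part of $\gamma$ after $v_a$ has weight at least $m-a$. Hence $\PP(\tau>W+b+t)\le q^{e+k(b+t)}$. Summing over $t\ge0$ and using $1-q^k\ge p$ proves \eqref{eq:up}.
\end{Proof}

The exponent $e$ depends on the direction in which $\gamma$ is read. This allows a cycle of influence even in a tree.

\begin{theorem}\label{thm:tree}
For every $p\in(0,1)$, there are a finite undirected tree and a nonempty open interval of tolerances $\theta$ at which the tree has no stable set.
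\end{theorem}
\begin{Proof}
Take a center with three legs of $4$, $5$ and $6$ edges, ending at terminals $1$, $2$ and $3$. Attach $K\kappa_v$ leaves to each non-terminal vertex $v$, and call the resulting tree $Y$. Here $\kappa=1$ at the center, and its values along the legs, read outward, are
\[
(176,1,1),\quad(1,107,42,1),\quad(1,1,1,102,13).
\]
The path from terminal $i$ to terminal $j$ has exponent $Ke_{ij}$ in Lemma~\ref{lem:influence}, where $e_{ij}=\sum_v\kappa_v\,\mathrm{dist}(v,j)$ is summed over its interior vertices. Separating leg $i$, the center and leg $j$ gives
\begin{align*}
e_{13}&=1249+6+229, & e_{31}&=951+4+531,\\
e_{21}&=949+4+531, & e_{12}&=1071+5+410,\\
e_{32}&=1069+5+410, & e_{23}&=1251+6+229.
\end{align*}
Each entry on the left equals $1484$, and each entry on the right equals $1486$. Accordingly, set $\pi(1)=3$, $\pi(2)=1$, $\pi(3)=2$.

The terminals of one main copy of $Y$ are the principals. Attach one leaf to each principal $i$. For each $j\ne i$, also attach a new copy of $Y$ by identifying its terminal $j$ with principal $i$. The other terminals of the new copies remain leaves. The result is a tree made of leaves, relays and three principals.

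Let $Z_j$ be the passage time in $Y$ from terminal $j$ to the other degree-one vertices of $Y$. For each principal $i$, the passage time to $\Lambda\cup(\{1,2,3\}\setminus\{i\})$ is distributed as the minimum of one geometric weight and copies of $Z_1,Z_2,Z_3$, all independent. Its mean $D_0$ is therefore the same for all three principals. This time exceeds $t$ with probability at most $q^t$, with equality for $t=0,1$. For $t=2$, a two-edge path to a leaf improves the bound to $q^2(1-p^2)$. Hence
\[
1+q\le D_0\le1/p-p^2q^2.
\]
Choose $K$ so large that $q^K<q/2$ and $q^{2K}<p^{12}q^{44}$. Then the interval
\begin{align}\label{eq:interval}
D_0+q^{1486K}/p<\theta<D_0+p^{11}q^{1484K+44}
\end{align}
is nonempty, and \eqref{eq:force} holds on it with $\alpha=1$.

Suppose $\cS$ is stable, so that it consists of $\Lambda$ and some principals. Fix a principal $i$, and let $j$ be the principal other than $i$ and $\pi(i)$. In Lemma~\ref{lem:influence}, $\E[(\tau-W)^+]$ equals $D(v_0,A)-D(v_0,A\cup\{v_m\})$. Paths between principals have $m\le11$ and $r=4$, with three further edges at $i$ and one at the center. If $\pi(i)\in\cS$, applying \eqref{eq:up} to the path from $i$ to $j$ gives
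\[
D(i,\cS\setminus\{i\})\le D(i,\Lambda\cup\{\pi(i)\})\le D_0+q^{1486K}/p.
\]
If $\pi(i)\notin\cS$, applying \eqref{eq:low} to the path from $i$ to $\pi(i)$ gives
\[
D(i,\cS\setminus\{i\})\ge D(i,\Lambda\cup\{j\})\ge D_0+p^{11}q^{1484K+44}.
\]
By \eqref{eq:interval}, $i$ subscribes exactly when $\pi(i)$ does not. This is impossible around the three-cycle $\pi$.
\end{Proof}

Next, we allow cycles in the network. A \emph{kernel} of a digraph is a set $Q$ that contains a vertex exactly when it contains none of that vertex's out-neighbors. Fraenkel \cite{fraenkel} proved that deciding whether a kernel exists is NP-complete for planar digraphs whose in-degrees and out-degrees are at most $2$.

\begin{theorem}\label{thm:hard}
For every $p\in(0,1)$, there are constants $\theta>1$, $\alpha>1$ and $\Delta$ with the following property. Among undirected planar networks of maximum degree at most $\Delta$, some have no $\alpha$-stable set, and it is NP-hard to distinguish these from the networks that have a stable set. For every $\theta>1$, there are likewise $p\in(0,1)$, $\alpha>1$ and $\Delta$ with this property.
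\end{theorem}
\begin{Proof}
Choose $K$ with $q^K\le p^4q^{12}/16$, and put $\delta=p^3q^{4K+12}$. Given a digraph as in Fraenkel's theorem, make its vertices principals and attach one leaf to each. Replace each arc $i\to j$ by a path $i,u,v,j$, with $K$ leaves at $u$ and $2K$ leaves at $v$. We call this path an \emph{out-arm} of $i$ and an \emph{in-arm} of $j$. Add incomplete arms, which lack the final edge and endpoint, until every principal has two arms of each type. The network is planar and has maximum degree $\Delta=2K+2$.

The edges of the four arms of a principal $i$, their leaf edges and the leaf edge of $i$ form a tree, if we regard the far endpoints of the arms as distinct. Let $\tau_i$ be the passage time in this tree from $i$ to $\Lambda$. Its mean $D_0$ does not depend on $i$ or on the digraph, and $1+q\le D_0\le1/p$. Set
\[
\theta=D_0-\delta/2,\qquad\alpha=1+p\delta/4.
\]
Then $\alpha\theta\le D_0-\delta/4$. Since $\delta\le q/4$, we also have $1/(1-q^K)\le1+q/8<\theta$. Thus \eqref{eq:force} holds, and we need only consider $\cS=\Lambda\cup Q$, where $Q$ is a set of principals.

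In Lemma~\ref{lem:influence}, a complete arm has $m=3$, $r=4$ and $k=3K$. Its exponent is $4K$ if it is an out-arm and $5K$ if it is an in-arm. If $i$ has an out-neighbor in $Q$, and $W$ is the weight of the corresponding arm, then $T(i,\cS\setminus\{i\})\le\min\{\tau_i,W\}$. By \eqref{eq:low},
\begin{align}\label{eq:blocked}
D(i,\cS\setminus\{i\})\le D_0-\delta<\theta.
\end{align}
Now suppose $i$ has no out-neighbor in $Q$. A simple path from $i$ to another subscriber either ends at a leaf within the tree above or traverses a complete arm. After an out-arm, it needs at least one more edge. Hence
\[
\tau_i-T(i,\cS\setminus\{i\})\le\sum_\gamma(\tau_i-W_\gamma-b_\gamma)^+,
\]
where $\gamma$ ranges over the complete arms of $i$, with $b_\gamma=1$ for out-arms and $b_\gamma=0$ for in-arms. By \eqref{eq:up}, each term has mean at most $q^{5K}/p\le\delta/16$. Therefore
\begin{align}\label{eq:free}
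D(i,\cS\setminus\{i\})\ge D_0-\delta/4\ge\alpha\theta.
\end{align}
By \eqref{eq:blocked} and \eqref{eq:free}, $\cS$ is stable if $Q$ is a kernel, and is not $\alpha$-stable otherwise. This proves the hardness. A directed triangle has no kernel, so it yields a network with no $\alpha$-stable set.

Finally, let $\theta>1$ be given. Choose $0<p_1<p_2<1$ with $1/(1-(1-p_1)^5)\ge\theta+1$ and $1/p_2<\theta$. Fix one $K$ that is valid for all $p\in[p_1,p_2]$. On this interval $D_0=\sum_t\PP(\tau_i>t)$ is continuous, as its terms are polynomials in $p$ bounded by $(1-p_1)^t$. Principals have degree five, so $D_0\ge1/(1-q^5)$. Thus $D_0-\delta/2$ is above $\theta$ at $p_1$ and below $\theta$ at $p_2$, and it equals $\theta$ at some intermediate $p$.
\end{Proof}

\section{Profit in Connected Networks}
We now ask how much the server can earn, and how much this depends on the users' choice among equilibria. Let $m^*_{FC}$ be the least number of subscribers that satisfies the AC constraints of all non-subscribers in the fully-connected network on $n$ users. This is the equilibrium count of \cite[Lemma~7]{source}.

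\begin{theorem}\label{thm:profit}
Let $G$ be a connected undirected network on $n$ users, and let $\cS$ be $\alpha$-stable at tolerance $\theta$.

(a) We have $|\cS|\le\max\{1,2(n-1)/(p\theta)\}$. If $\cS$ is stable, then also $|\cS|\ge m^*_{FC}$.

(b) Every set $\cS'$ that is $\alpha$-stable in $G$ at a tolerance $\theta'$ satisfies
\[
|\cS'|\ge\left(1-2\alpha\theta'/\theta\right)|\cS|.
\]

(c) For fixed $p$ and $\theta\to\infty$, there are arbitrarily large trees having a stable set with $F_S=(2-o(1))/(p\theta)$.
\end{theorem}
\begin{Proof}
(a) Since $D(i,\{j\})\le\mathrm{dist}(i,j)/p$, subscribers are at least $p\theta$ hops apart. The standard closed walk around a spanning tree has $2(n-1)$ steps and visits all of them. Hence $|\cS|p\theta\le2(n-1)$ when $|\cS|\ge2$. For the lower bound, adding edges cannot increase $D$, so a stable set of $G$ satisfies all non-subscribers in the fully-connected network.

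(b) As $\cS'\ne\emptyset$, we may assume $|\cS|\ge2$. Use the same undirected edge weights for all users, so that passage times form a random metric. For $s\in\cS$, put $R_s=T(s,\cS\setminus\{s\})$ and $\sigma_s=2T(s,\cS')$. Call $s$ \emph{isolated} if $R_s>\sigma_s$.

Assign each $s\in\cS$ to a nearest member of $\cS'$. If distinct $s,u$ are assigned to the same member and $\sigma_u\le\sigma_s$, the triangle inequality gives $R_s\le\sigma_s$. Thus at most $|\cS'|$ subscribers are isolated. On the other hand, $\sigma_s$ is a stopping time of the chain started at $s$. By Lemma~\ref{lem:tools}(b),
\[
\E R_s\le\E\sigma_s+\PP(s\text{ is isolated})\,\E R_s .
\]
Since $\E R_s\ge\theta$ and $\E\sigma_s<2\alpha\theta'$, each $s$ is isolated with probability at least $1-2\alpha\theta'/\theta$. Summing over $s$ proves (b).

(c) Take a path with any number $N\ge2$ of vertices, called the spine, and attach a tooth of $\ell$ edges to each vertex. Let the tips of this comb subscribe, so that $F_S=1/(\ell+1)$. Every non-subscriber has $D\le\ell/p$.

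Fix a tooth. A path from its root to another tip contains either a tooth rooted within distance $\ell$ or a spine segment of $\ell$ edges starting at the root. There are at most $2\ell+2\le4\ell$ such subpaths, and the weight $W$ of each is a sum of $\ell$ independent geometric variables. One such variable has variance at most $p^{-2}$ and fourth central moment $(9q^2+p^2q)/p^4\le9/p^4$. Hence
\[
\E[(W-\ell/p)^4]\le\frac{9\ell+3\ell(\ell-1)}{p^4}\le\frac{9\ell^2}{p^4}.
\]
By Jensen's inequality, the expected maximum of $|W-\ell/p|$ over these subpaths is at most $(36\ell^3)^{1/4}/p\le3\ell^{3/4}/p$. Adding the weight of its own tooth, each tip $s$ has
\[
D(s,\cS\setminus\{s\})\ge(2\ell-3\ell^{3/4})/p.
\]
Let $\ell$ be the least positive integer for which the right side is at least $\theta$. Then $\ell=(1+o(1))p\theta/2$. In particular $\ell/p<\theta$ for large $\theta$, and the tips form a stable set.
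\end{Proof}

Part (b) lets the server dispense with the server-preferred rule. If a feasible rate reduces the tolerance to $\theta/(4\alpha)$, then \emph{every} $\alpha$-stable response at that rate has at least half as many subscribers as the best one at $\theta$. The coefficient $2$ in (b) cannot be lowered. In an arbitrarily large star with $p=1$, the leaves form a stable set at $\theta=2$, while the center alone is stable at every $\theta'>1$.

\section{Line Network with Unequal Spacing}
Let the users now be the integers, with consecutive users adjacent. Lemma~\ref{lem:age} applies unchanged, and $F_S$ is the limit of $|\cS\cap[-N,N]|/(2N+1)$, when it exists. A user whose nearest subscribers on the two sides are $a$ and $b$ hops away has $D$ equal to
\begin{align}\label{eq:h}
h(a,b)=\sum_{t\ge0}\PP(B_t<a)\,\PP(B_t<b),
\end{align}
where $B_t$ is binomial with parameters $t$ and $p$. By \cite[Lemma~1]{source}, the age between two subscribers is largest at their midpoint. That is,
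\[
H(m):=h(\lfloor m/2\rfloor,\lceil m/2\rceil)=\max_{a+b=m}h(a,b).
\]
This also follows from \eqref{eq:h}, since binomial distribution functions are log-concave. The function $H$ is nondecreasing, with $H(1)=0$ and $H(m)\ge\lfloor m/2\rfloor$. As in \cite{source}, let $m^{**}=\max\{m:H(m)<\theta\}$. The best equally spaced stable set has $F_S=1/(\lfloor m^{**}/2\rfloor+1)$ \cite[Lemma~5]{source}.

\begin{theorem}\label{thm:line}
The subscription fractions of the stable sets of the bidirectional line are exactly the numbers in
\[
\left[\frac1{m^{**}},\ \frac2{m^{**}+1}\right].
\]
The largest exceeds that of every equally spaced stable set if and only if $m^{**}$ is even.
\end{theorem}
\begin{Proof}
A stable set is unbounded in both directions, as otherwise distant users would violate \eqref{eq:non}. The non-subscribers in a gap of length $g$ satisfy their constraints exactly when $H(g)<\theta$, that is, when $g\le m^{**}$. A subscriber between gaps $a$ and $b$ needs $\theta\le h(a,b)\le H(a+b)$, so $a+b\ge m^{**}+1$. These two conditions confine $F_S$ to the stated interval.

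Conversely, for real $y\in[(m^{**}+1)/2,m^{**}]$, take $\cS=\{\lfloor ky\rfloor:k\in\mathbb Z\}$, which has $F_S=1/y$. Its gaps are $\lfloor y\rfloor$ or $\lceil y\rceil$, and hence at most $m^{**}$. Consecutive gaps $a,b$ differ by at most one and satisfy $a+b\ge\lfloor2y\rfloor\ge m^{**}+1$. Thus $h(a,b)=H(a+b)\ge\theta$, and $\cS$ is stable. The last claim follows by comparing $(m^{**}+1)/2$ with $\lfloor m^{**}/2\rfloor+1$.
\end{Proof}

\section{Examples}
We first take $p=0.2$ and $L=1.6$, values used in \cite{source}, with $\beta=0.2$, so that $\theta=3.6$. From \eqref{eq:h},
\begin{align*}
H(2)&=\frac1{1-q^2}=\frac{25}9<\theta,\\
H(3)&=H(2)+\frac{pq}{(1-q^2)^2}=\frac{325}{81}>\theta.
\end{align*}
Hence $m^{**}=2$. Equal spacing on the line gives $F_S=1/2$, while alternating gaps of $1$ and $2$ give $F_S=2/3$ at the same sampling cost.

Next, we compare topologies under the cost $c(\beta)=c_0\beta^2$. Put $\lambda=p(L-1)$, so that $p\theta\ge\lambda/\beta$. By Theorem~\ref{thm:profit}(a), a stable set with at least two subscribers in a finite connected network gives utility at most
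\[
\max_{\beta>0}\left(2\beta/\lambda-c_0\beta^2\right)=1/(c_0\lambda^2).
\]
For fixed $p,L$ and $c_0\to\infty$, the combs of Theorem~\ref{thm:profit}(c) attain this value up to a factor $1-o(1)$, at $\beta=1/(c_0\lambda)$. On the infinite line, $\theta\le H(m^{**}+1)\le(m^{**}+1)/(2p)$. Theorem~\ref{thm:line} then gives $F_S\le\beta/\lambda$ and utility at most $1/(4c_0\lambda^2)$. When sampling is expensive, a comb therefore earns asymptotically at least four times as much as the line.

\section{Conclusion}
We studied the subscription game of timely gossip networks beyond symmetric topologies. Exact pure equilibria can fail to exist even in undirected trees, and their existence is NP-hard to decide in planar networks. Allowing non-subscribers four times their tolerated excess age restores existence in every finite network. The smallest factor that suffices in all undirected networks lies in $(1,4]$ by Theorems~\ref{thm:four} and~\ref{thm:hard}, and its value remains open.

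\begin{thebibliography}{99}
\bibitem{yates} R.~D. Yates. The age of gossip in networks. In \emph{IEEE ISIT}, 2021.
\bibitem{directed} P.~Kaswan, M.~Bastopcu, S.~Ulukus, S.~R. Etesami, and T.~Ba\c{s}ar. How to make money from fresh data: Subscription strategies in age-based systems. 2024. arXiv:2404.16009.
\bibitem{source} P.~Kaswan, M.~Bastopcu, S.~Ulukus, S.~R. Etesami, and T.~Ba\c{s}ar. Optimizing profitability in timely gossip networks. 2024. arXiv:2405.00665.
\bibitem{bk} Y.~Bramoull\'e and R.~Kranton. Public goods in networks. \emph{J. Econ. Theory}, 135:478--494, 2007.
\bibitem{pp} C.~Papadimitriou and B.~Peng. Public goods games in directed networks. 2021. arXiv:2106.00718.
\bibitem{ks} M.~Klimm and M.~J. Stahlberg. Complexity of equilibria in binary public goods games on undirected graphs. 2023. arXiv:2301.11849.
\bibitem{mm} T.~J. Maranzatto and M.~Michelen. Age of gossip from connective properties via first passage percolation. 2024. arXiv:2409.12710.
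\bibitem{mp} A.~W. Marshall and F.~Proschan. Mean life of series and parallel systems. \emph{J. Appl. Probab.}, 7:165--174, 1970.
\bibitem{cl} V.~Chv\'atal and L.~Lov\'asz. Every directed graph has a semi-kernel. In \emph{Hypergraph Seminar}, Lecture Notes in Math. 411, p.~175. Springer, 1974.
\bibitem{epw} J.~D. Esary, F.~Proschan, and D.~W. Walkup. Association of random variables, with applications. \emph{Ann. Math. Statist.}, 38:1466--1474, 1967.
\bibitem{fraenkel} A.~S. Fraenkel. Planar kernel and Grundy with $d\le3$, $d_{\rm out}\le2$, $d_{\rm in}\le2$ are NP-complete. \emph{Discrete Appl. Math.}, 3:257--262, 1981.
\end{thebibliography}

\end{document}
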